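# Filled functions whose parameter can be fixed in advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with the parameter $A$ of the filled function $-\eta(F(x)-F(x_k^*))-Aw(\|x-x_k^*\|^\beta)$, where $\eta$ is nondecreasing and $w$ has a continuous derivative bounded away from zero. We ask when a threshold for $A$ guarantees that all stationary points above the current level lie in lower basins, if the threshold may depend only on the search radius and on a bound for the derivatives of $F$ of orders $2,\dots,m$. Such a threshold, valid in all dimensions, exists if and only if $\eta'(t)=O(t^{\theta-1})$ as $t\to0^+$, where $\theta=\max\{1/2,\beta/\nu\}$. Here $\nu=\min\{m,4\}$ for basins defined by arbitrary descent trajectories, and $\nu=\min\{m,3\}$ for basins defined by steepest descent. The difference is caused by a cubic polynomial in three variables. An exact criterion is given under a bound on the fourth derivative alone, and a negative result is proved for non-smooth composite functions.

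**Key words:** Global optimization, Filled function, Basin, Parameter threshold, Steepest descent

## 1. Introduction

A filled function method leaves a local minimizer $x_k^*$ of a function $F(x)$, $x\in R^n$, by descending on an auxiliary function that has a peak at $x_k^*$. When this descent stops, the minimization of $F(x)$ is restarted. The restart is useful if the stopping point lies in a basin lower than that of $x_k^*$, and the parameters of the auxiliary function have to be chosen so that it does.

The method is due to Ge (1990), and functions with a single parameter were introduced by Ge and Qin (1987). Xu, Huang, Pardalos and Xu (2001) collected these into general families, of which the last is

$$U(x,A)=-\eta(F(x)-F(x_k^*))-Aw(\|x-x_k^*\|^\beta),\qquad \beta\geqslant1,\ A>0. \tag{1.1}$$

They require $\eta'(t)\to+\infty$ as $t\to0^+$, so that lower basins are not lost however large $A$ is. Roots were proposed for $\eta$ by Liu and Xu (2004). The sufficient condition of Xu et al. is

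$$A>\frac{L\eta'(d)}{c_0\beta D_k^{\beta-1}},$$

where $L$ bounds $\|\nabla F\|$, $c_0$ is a lower bound for $w'$, $D_k$ is the radius of the simple basin at $x_k^*$, and $d$ is the gap between $F(x_k^*)$ and the next higher local minimum. Both $D_k$ and $d$ can be arbitrarily small for functions with bounded derivatives, and $d$ refers to minimizers that have not been found.

Later work avoided this difficulty by changing the auxiliary function. Zhu (2004) modified the definition and obtained parameters that do not depend on the radius of the basin. Many functions without parameters are also available, for example those of Ma et al. (2010) and Wang et al. (2025). A common device is to make the auxiliary function independent of $F(x)$ wherever $F(x)>F(x_k^*)$. Such a function gives no indication of a lower basin until a point at or below the current level has been met.

In this paper we keep the family (1.1) and ask for which $\eta$, $w$ and $\beta$ the parameter can be fixed from bounds on the derivatives of $F(x)$, with no knowledge of the basins. To our knowledge this question has not been considered. The answer, given in Theorems 3.4 and 4.2, depends on whether a basin is defined by arbitrary descent trajectories, as in Xu et al. (2001), or by steepest descent, as in Ge (1990). For $\eta(t)=t^\alpha$, $w(t)=t$ and $\beta=2$, a threshold valid in all dimensions exists exactly in the following cases.

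| Orders of the bounded derivatives | Descent trajectories | Steepest descent |
|---|---|---|
| $2$ | $\alpha\geqslant1$ | $\alpha\geqslant1$ |
| $2,3$ | $\alpha\geqslant2/3$ | $\alpha\geqslant2/3$ |
| $2,\dots,m$ with $m\geqslant4$ | $\alpha\geqslant1/2$ | $\alpha\geqslant2/3$ |

Thus the function of Ge and Qin, which corresponds to $\eta(t)=\ln t$, never has such a threshold, and neither does the cube root. For the square root and descent trajectories, a bound $M$ on the fourth derivative is enough, and the exact condition is $A\geqslant\sqrt{M/96}$.

Several known ideas enter the proofs. The second-order estimate is the inequality of Glaeser (1963). For the fourth order we apply it to the quotient of $F(x)-F(x_k^*)$ by $\|x-x_k^*\|^2$, a quotient familiar from the tunneling method (Levy and Montalvo, 1985). That the fourth order is special for nonnegative functions is known from Fefferman and Phong (1978). The third-order estimate uses the variational inequality for gradient flows of semiconvex functions (Ambrosio et al., 2005).

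The paper is organized as follows. Section 2 contains the definitions. Section 3 gives sufficient conditions and the exact criterion for the fourth order. Section 4 shows that the conditions are necessary. Section 5 treats non-smooth composite functions.

## 2. Definitions and assumptions

Throughout, $F(x)$ is coercive and, except in Section 5, twice continuously differentiable. The point $x_k^*$ is a local minimizer, and after translations we assume that

$$x_k^*=0,\qquad F(x_k^*)=0.$$

A point at which $F<0$ is called *lower*. For a point $x$ with $F(x)>0$ we write

$$r=\|x\|,\quad t=F(x),\quad e=x/r,\quad \gamma=-e^T\nabla F(x),\quad f(s)=F(se).$$

Hence $f(0)=f'(0)=0$, $f(r)=t$ and $f'(r)=-\gamma$.

The functions in (1.1) are assumed to have the following properties:

(i) $\eta$ is continuously differentiable on $(0,+\infty)$ and $\eta'\geqslant0$;

(ii) $w$ is continuously differentiable on $[0,+\infty)$, $w(0)=0$ and $w'\geqslant c_0>0$.

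The other one-parameter family of Xu et al. (2001) is $Q(x,A)=-\phi(t)\exp(Aw(r^\beta))$, with $\phi(0)=0$ and $\phi'>0$ continuous on $[0,+\infty)$. It is included, because $Q=-\exp(-U)$ for $\eta=\ln\phi$. In this case $\eta'(t)\sim1/t$ as $t\to0^+$.

We also consider the more general form

$$V(x)=-\Phi(t,r),\qquad \Phi\in C^1((0,+\infty)^2),\quad \Phi_t\geqslant0,\quad \Phi_r>0. \tag{2.1}$$

Its gradient satisfies

$$\nabla V(x)=-\Phi_t\nabla F(x)-\Phi_re,\qquad e^T\nabla V(x)=\Phi_t\gamma-\Phi_r. \tag{2.2}$$

Stationary points of $U$ and $V$ are always understood to be points with $F(x)>0$.

DEFINITION 2.1. *A point $x$ with $F(x)>0$ is a stopping point of $V$ if $x^T\nabla V(x)\geqslant0$.*

Stationary points and minimizers along rays from $x_k^*$ are stopping points. By (2.2), $\gamma>0$ at every stopping point.

DEFINITION 2.2. *A point $x$ with $F(x)>0$ is*

(i) *D-escaping if some continuous path from $x$, along which $F$ is nonincreasing, reaches a lower point;*

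(ii) *S-escaping if the solution of $\dot y=-\nabla F(y)$, $y(0)=x$, reaches a lower point.*

*We say that $x$ escapes along its ray if $f$ is decreasing on some interval $[r,s_1]$ with $f(s_1)<0$.*

These are the two meanings that we give to the statement that $x$ lies in a lower basin. A point that is S-escaping, or that escapes along its ray, is D-escaping. Basins defined by descent trajectories may overlap, so a D-escaping point may belong to a higher basin as well. This cannot happen for steepest descent basins.

For an integer $m\geqslant2$, let $\mathcal F_m(M)$ be the class of coercive $C^m$ functions, of any number of variables, with $\|D^jF(x)\|\leqslant M$ for all $x$ and $2\leqslant j\leqslant m$. Let $\mathcal G(M)$ be the class of coercive $C^4$ functions with $\|D^4F(x)\|\leqslant M$ for all $x$. The norms are those of multilinear forms on Euclidean space.

DEFINITION 2.3. *The function $U$ has a D-uniform (S-uniform) parameter of order $m$ if for all $M,R>0$ there is $A_0\geqslant0$ with the following property. For every $A>A_0$, every $F\in\mathcal F_m(M)$ and every local minimizer $x_k^*$ of $F$, all stationary points of $U(x,A)$ within distance $R$ of $x_k^*$ are D-escaping (S-escaping).*

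The two cases will be treated together by setting

$$\nu=\begin{cases}\min\{m,4\}&\text{in case D},\\ \min\{m,3\}&\text{in case S},\end{cases}\qquad \theta=\max\Big\{\frac12,\frac\beta\nu\Big\}. \tag{2.3}$$

## 3. Filled functions with a uniform parameter

The following three lemmas bound the slope $\gamma$ at a point that does not escape. In each of them $t>0$ and $\gamma>0$.

LEMMA 3.1. *Let $\|D^2F\|\leqslant M$. Then $t\leqslant Mr^2/2$. If $\gamma^2>2Mt$, then $x$ escapes along its ray and is S-escaping.*

*Proof.* The first assertion follows from $f(0)=f'(0)=0$. Since $f'(r+s)\leqslant-\gamma+Ms$ for $s\geqslant0$, the function $f$ decreases on $[r,r+\gamma/M]$ by at least $\gamma^2/(2M)>t$.

Along the steepest descent trajectory $y(\tau)$ we have $\frac{d}{d\tau}\|\nabla F(y)\|^2\geqslant-2M\|\nabla F(y)\|^2$. Thus the total decrease of $F$ is

$$\int_0^\infty\|\nabla F(y(\tau))\|^2d\tau\geqslant\frac{\|\nabla F(x)\|^2}{2M}\geqslant\frac{\gamma^2}{2M}>t.\qquad\square$$

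LEMMA 3.2. *Let $F\in C^3$ and $\|D^3F\|\leqslant M$. Then $t\leqslant Mr^3/12$. If $\gamma^2>4Mrt$, then $x$ escapes along its ray and is S-escaping.*

*Proof.* Integration by parts gives

$$r\gamma+2t=-\int_0^rs(r-s)f'''(s)\,ds,\qquad rf''(r)+\gamma=\int_0^rsf'''(s)\,ds.$$

Hence $t\leqslant Mr^3/12$, $\gamma\leqslant Mr^2/6$ and $f''(r)\leqslant Mr/2$.

Let $\sigma=\gamma/(2Mr)\leqslant r/12$ and $z=(r+\sigma)e$. On $[r,r+\sigma]$ we have $f''\leqslant7Mr/12$. Therefore $f'<0$ on this interval, and

$$F(z)\leqslant t-\gamma\sigma+\tfrac7{24}Mr\sigma^2.$$

Since $\nabla^2F(0)$ is positive semidefinite, $\nabla^2F(y)\succeq-M\|y\|I$ for all $y$. In the ball $\|y-z\|\leqslant\sigma$ this gives $\nabla^2F(y)\succeq-\mu I$ with $\mu=7Mr/6$. Moreover,

$$F(z)+\frac\mu2\sigma^2\leqslant t-\gamma\sigma+Mr\sigma^2=t-\frac{\gamma^2}{4Mr}=:-\delta<0. \tag{3.1}$$

In particular $F(z)<0$, and $x$ escapes along its ray.

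Suppose that $F(y(\tau))\geqslant0$ along the whole steepest descent trajectory from $x$. Whenever $\|y-z\|\leqslant\sigma$, it follows from (3.1) that

$$\frac12\frac d{d\tau}\|y-z\|^2=\nabla F(y)^T(z-y)\leqslant F(z)-F(y)+\frac\mu2\|y-z\|^2\leqslant-\delta.$$

As $\|y(0)-z\|=\sigma$, the trajectory stays in the ball, and $\|y-z\|^2$ becomes negative in finite time. This is a contradiction. □

LEMMA 3.3. *Let $F\in\mathcal G(M)$, $a=\sqrt{M/24}$ and*

$$\Gamma(t,r)=\max\{0,\ 2ar\sqrt t-2t/r\}.$$

*If $\gamma>\Gamma(t,r)$, then $x$ escapes along its ray.*

*Proof.* Let $g(s)=f(s)/s^2=\int_0^1(1-u)f''(us)\,du$. Then

$$g''(s)=\int_0^1(1-u)u^2f^{(4)}(us)\,du\leqslant M/12=2a^2.$$

We have $g(r)=t/r^2$ and $g'(r)=-\gamma/r^2-2t/r^3$, so the hypothesis implies $g'(r)<-2a\sqrt{g(r)}$.

The function $E=(g')^2-4a^2g$ is positive at $r$, and $E'=2g'(g''-2a^2)\geqslant0$ as long as $g'\leqslant0$. Consequently

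$$g'(s)\leqslant-\sqrt{E(r)+4a^2g(s)} \tag{3.2}$$

for $s\geqslant r$, as long as $g$ remains nonnegative. Thus $g$ has a first zero $s_0>r$, and $g'(s_0)<0$.

It remains to show that $f'<0$ on $[r,s_0]$. Write $f'(s)=s\zeta(s)$ with $\zeta=2g+sg'$, so that $\zeta(r)<0$. Suppose that $\zeta$ has a first zero $s\in(r,s_0]$. Then $\zeta'(s)\geqslant0$. On the other hand, (3.2) gives $2g(s)/s=-g'(s)>2a\sqrt{g(s)}$. Hence $\sqrt{g(s)}>as$ and $g'(s)<-2a^2s$, and so

$$\zeta'(s)=3g'(s)+sg''(s)<-6a^2s+2a^2s<0.$$

This contradiction shows that $f'<0$ on $[r,s_0]$. The inequality persists slightly beyond $s_0$, where $f<0$. □

THEOREM 3.4. *Let $\nu$ and $\theta$ be given by (2.3), and suppose that*

$$\eta'(t)=O(t^{\theta-1})\quad\text{as }t\to0^+. \tag{3.3}$$

*Let $F\in\mathcal F_m(M)$, $K=\sup\{t^{1-\theta}\eta'(t)\mid0<t\leqslant MR^\nu\}$ and*

$$A>\frac{2KM^\theta R^{\nu\theta-\beta}}{c_0\beta}. \tag{3.4}$$

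*Then every stopping point of $U(x,A)$ with $r\leqslant R$ escapes along its ray, and it is S-escaping if $\nu\leqslant3$. Hence $U$ has a uniform parameter of order $m$ in the case considered.*

*Proof.* Suppose that the conclusion fails at a stopping point $x$. Then $\gamma>0$, and Lemma 3.1, 3.2 or 3.3, according as $\nu=2$, $3$ or $4$, gives

$$t\leqslant Mr^\nu,\qquad\gamma\leqslant2\sqrt{Mt}\,r^{\nu/2-1}.$$

For $\nu=4$ the first inequality holds because $\Gamma(t,r)>0$ implies $t<a^2r^4$. Using $\theta\geqslant1/2$ and then $\nu\theta\geqslant\beta$, we obtain

$$\eta'(t)\gamma\leqslant2K\sqrt M\,t^{\theta-1/2}r^{\nu/2-1}\leqslant2KM^\theta r^{\nu\theta-1}\leqslant2KM^\theta R^{\nu\theta-\beta}r^{\beta-1}.$$

By (3.4), the last expression is less than $A\beta w'(r^\beta)r^{\beta-1}$. Then (2.2) gives $e^T\nabla U(x,A)<0$, which is a contradiction. □

Only the bound on $D^\nu F$ has been used. For example, if $\|D^3F\|\leqslant M$, then all stopping points of

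$$-(F(x)-F(x_k^*))^{2/3}-A\|x-x_k^*\|^2,\qquad A>\tfrac23M^{2/3},$$

are S-escaping. This holds at any distance, in any dimension, and also for degenerate minimizers.

Under a bound on the fourth derivative alone, the admissible functions of the form (2.1) can be described exactly.

THEOREM 3.5. *For $M>0$ and $V$ as in (2.1), the following are equivalent:*

(i) *for every $F\in\mathcal G(M)$ and every local minimizer of $F$, all stopping points of $V$ are D-escaping;*

(ii) *the same is true of all stationary points of $V$;*

(iii) $\Phi_r(t,r)>\Gamma(t,r)\Phi_t(t,r)$ *for all $t,r>0$.*

*In particular, $-\sqrt{F(x)-F(x_k^*)}-A\|x-x_k^*\|^2$ has these properties if and only if $A\geqslant\sqrt{M/96}$.*

*Proof.* Under (iii), a stopping point satisfies $\Phi_t\gamma\geqslant\Phi_r>\Gamma\Phi_t$. Hence $\gamma>\Gamma$, and (i) follows from Lemma 3.3. Clearly (i) implies (ii).

Suppose that (iii) fails at $(t,r)$. Then $\gamma=\Phi_r/\Phi_t$ lies in $(0,\Gamma(t,r)]$. Put $g_0=t/r^2$ and $g_1=-\gamma/r^2-2t/r^3$, so that $g_1^2\leqslant4a^2g_0$. The polynomial

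$$F(s)=s^2[g_0+g_1(s-r)+a^2(s-r)^2],\qquad s\in R,$$

is nonnegative and belongs to $\mathcal G(M)$. It satisfies $F(r)=t$ and $F'(r)=-\gamma$. Thus $r$ is a stationary point of $V$ although no lower point exists, and (ii) fails.

For $\Phi=\sqrt t+Ar^2$, condition (iii) reads $2Ar>\max\{0,ar-\sqrt t/r\}$ for all $t,r>0$. This is equivalent to $A\geqslant a/2$. □

Condition (3.3) is compatible with $\eta'(t)\to+\infty$ exactly when $\beta<\nu$. The next theorem makes precise the argument of Xu et al. (2001) that such a choice of $\eta$ does not lose the lower basins.

THEOREM 3.6. *Let $\eta$ be continuous on $[0,+\infty)$, with $\eta(0)=0$ and $\eta'(t)\to+\infty$ as $t\to0^+$. Let $x_k^*$ be a strict local minimizer that is not global, and suppose that no other stationary point of $F$ has the value $F(x_k^*)$. Then, for every $A>0$, $x_k^*$ is a local maximizer of $U(x,A)$, and $U(x,A)$ has a local minimizer along some ray from $x_k^*$. This stopping point is nearer to $x_k^*$ than any lower point.*

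*Proof.* We have $U(x,A)<0=U(0,A)$ whenever $F(x)>0$, which gives the first assertion.

The set $\{x\neq0\mid F(x)\leqslant0\}$ is closed and nonempty. Let $z$ be a point of it nearest to $0$. Then $F(z)=0$, and $z$ minimizes $F$ over the ball $\|x\|\leqslant\|z\|$. Hence $\nabla F(z)=-\lambda z$ with $\lambda\geqslant0$, and $\lambda>0$ by assumption. On the segment from $0$ to $z$ the function $U$ is continuous, and by (2.2) its derivative tends to $+\infty$ at $z$. Its minimum over the segment is therefore attained at an interior point. □

## 4. Filled functions without a uniform parameter

In this section we show that (3.3) is necessary. Functions of one variable suffice, except in case S with $m\geqslant4$.

To see what is needed there, let $F$ be a cubic polynomial. Lemma 3.3 applies to its restriction to a ray with arbitrarily small $M$, so every point with $t>0$ and $\gamma>0$ escapes along its ray. The following lemma shows that steepest descent may nevertheless return to $x_k^*$, even when it starts in exactly the direction of that ray.

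LEMMA 4.1. *For every $\omega>0$ there are a cubic polynomial $C$ on $R^3$ and a point $p\neq0$ such that*

(i) $C(0)=0$, $\nabla C(0)=0$ *and $\nabla^2C(0)$ is positive definite;*

(ii) $C(p)>0$ *and* $\nabla C(p)=-\omega C(p)\,p/\|p\|^2$;

(iii) *the steepest descent trajectory of $C$ from $p$ converges to $0$.*

*Proof.* In this proof $x,y,z$ are scalar coordinates and $\xi=x-1$. Let $q=3\omega/2$, $\kappa=2+q$, and

$$\Theta(y,z)=\tfrac12y^2-yz^2-2z^2+2z^3,$$

$$H(x,y,z)=x^2+\Theta(y-\xi,z-\xi)+\tfrac12-\kappa\xi(x-2y+z)^2.$$

In terms of $u=y-x$ and $v=z-x$,

$$H=x^2+\tfrac12(u-2v)^2+v^2-uv^2+2v^3+\kappa(1-x)(v-2u)^2. \tag{4.1}$$

Thus $H$ vanishes at the origin and has a nondegenerate local minimizer there. Also $H(1,0,0)=3/2$ and $\nabla H(1,0,0)=(-q,0,0)$.

For $\epsilon>0$ put $C(x,y,z)=H(\sqrt\epsilon\,x,y,z)$ and $p=(\epsilon^{-1/2},0,0)$. Then (i) and (ii) hold. In the coordinates of $H$, the steepest descent trajectory of $C$ from $p$ is the solution of

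$$\begin{aligned}\dot x&=-\epsilon H_x,\\ \dot y&=-H_y=z^2-y+\xi\ell_1,\\ \dot z&=-H_z=2z(2+y-3z)+\xi\ell_2\end{aligned} \tag{4.2}$$

that starts at $(1,0,0)$, where

$$\ell_1=1+\xi-2z-4\kappa(x-2y+z),\qquad \ell_2=-4-4\xi-2y+10z+2\kappa(x-2y+z).$$

Note that $\ell_2(1,0,0)=2q$. We show in three steps that (iii) holds for a suitable small $\epsilon$.

*Step 1.* Choose $\rho\in(0,1/8]$, independent of $\epsilon$, such that

$$q/2\leqslant-H_x\leqslant2q,\qquad\ell_2\geqslant q$$

on the box $B=\{0\leqslant\xi\leqslant\rho,\ |y|\leqslant\rho,\ 0\leqslant z\leqslant\rho\}$. On $B$ we also have $2(2+y-3z)\geqslant3$.

At time zero $\dot\xi=\epsilon q>0$, $\dot z=0$ and $\ddot z=2\epsilon q^2>0$, so the trajectory enters the interior of $B$. Let $\tau_1$ be the first positive time at which it meets the boundary. Up to that time,

$$\epsilon q\tau/2\leqslant\xi\leqslant2\epsilon q\tau,\qquad\dot z\geqslant3z+q\xi.$$

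It follows that $z(\tau)\geqslant\frac14\epsilon q^2\exp(3(\tau-1))$ for $1\leqslant\tau\leqslant\tau_1$. Hence $\tau_1=O(\ln(1/\epsilon))$, and $\xi=O(\epsilon\ln(1/\epsilon))$ on $[0,\tau_1]$. The equation for $y$ then gives $|y|\leqslant\rho^2+O(\epsilon\ln(1/\epsilon))$.

Since $\xi$ and $z$ are positive at $\tau_1$, the trajectory must meet the boundary in the face $z=\rho$ when $\epsilon$ is small. Along some sequence $\epsilon\to0$, these boundary points converge to a point $(1,y_0,\rho)$ with $|y_0|\leqslant\rho$.

*Step 2.* For $\epsilon=0$ the plane $x=1$ is invariant, and in this plane (4.2) is the steepest descent system of $\Theta$:

$$\dot y=z^2-y,\qquad\dot z=2z(2+y-3z).$$

The rectangle $[-\rho,1]\times[\rho,1]$ is forward invariant. Indeed, $\dot y>0$ on its side $y=-\rho$, $\dot y\leqslant0$ on $y=1$, $\dot z>0$ on $z=\rho$, and $\dot z\leqslant0$ on $z=1$.

The stationary points of $\Theta$ are $(0,0)$, $(1,1)$ and $(4,2)$, and only $(1,1)$ lies in the rectangle. Thus the solution from $(1,y_0,\rho)$ converges to $(1,1,1)$. By continuous dependence on initial values and on $\epsilon$ over a finite time interval, our trajectory enters any prescribed neighbourhood of $(1,1,1)$ for all sufficiently small $\epsilon$ in the sequence of Step 1.

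*Step 3.* Let $W=(u,v)$ and

$$T=\{-1\leqslant x\leqslant1+\rho',\ \|W\|\leqslant\rho'\}.$$

By (4.1), there are $\rho',c'>0$, independent of $\epsilon$, such that

$$uH_y+vH_z\geqslant c'\|W\|^2\quad\text{on }T, \tag{4.3}$$

and such that $H_x=2x+O(\|W\|)$ has the sign of $x$ on the faces $x=-1$ and $x=1+\rho'$.

We have $\dot W=-(H_y,H_z)+\epsilon H_x(1,1)$. Hence, for small $\epsilon$, the vector field (4.2) points strictly into $T$ on its whole boundary. By (4.3), a stationary point of $H$ in $T$ has $W=0$, and then $H_x=2x=0$. So the origin is the only stationary point in $T$, and every trajectory that enters $T$ converges to it. Since $(1,1,1)$ is an interior point of $T$, Step 2 completes the proof. □

THEOREM 4.2. *Let $\nu$ and $\theta$ be given by (2.3). In each of the cases D and S, if $U$ has a uniform parameter of order $m$, then (3.3) holds.*

*Proof.* Let $x$ be a point with $t>0$, $r\leqslant1$, $\gamma>0$ and $\nabla F(x)=-\gamma e$. By (2.2), $x$ is a stationary point of $U$ for

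$$A=\frac{\eta'(t)\gamma}{\beta w'(r^\beta)r^{\beta-1}}.$$

If $x$ does not escape, this value cannot exceed the threshold $A_0$ for $R=1$. As $w'$ is bounded on $[0,1]$, it follows that

$$\eta'(t)\,\gamma\,r^{1-\beta}\ \text{ is bounded} \tag{4.4}$$

over all such points of all functions in a fixed class $\mathcal F_m(M)$.

We apply (4.4) to four families indexed by a small $\lambda>0$. In each family $t$ depends continuously on $\lambda$ and tends to zero, so it takes all small positive values. The first three are built from

$$F_{b,d}(s)=\frac{s^2((s-b)^2+d^2)}{1+s^2},\qquad 0<b,d\leqslant1,\quad s\in R.$$

These functions lie in one class $\mathcal F_m(M)$. They are positive for $s\neq0$, so no point escapes in either sense.

(a) Take $F_{1,\lambda}$ and $x=1-\lambda$. Then $t\sim\lambda^2$, $\gamma\sim\lambda$ and $r\to1$. Hence (4.4) gives $\eta'(t)=O(t^{-1/2})$.

(b) Let $m\in\{2,3\}$, so that $\nu=m$. Fix one function $G$ from (a), together with its point $s_0$, where $G'(s_0)<0$. Take $F(s)=\lambda^mG(s/\lambda)$ and $x=\lambda s_0$. These functions lie in $\mathcal F_m(M)$ for $\lambda\leqslant1$. The quantities $r$, $t$ and $\gamma$ are constant multiples of $\lambda$, $\lambda^m$ and $\lambda^{m-1}$. Hence $\eta'(t)=O(t^{\beta/m-1})$.

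(c) Let $m\geqslant4$ in case D. Take $F_{\lambda,\lambda/4}$ and $x=3\lambda/4$. Then $t\sim9\lambda^4/128$ and $\gamma\sim3\lambda^3/32$. Hence $\eta'(t)=O(t^{\beta/4-1})$.

(d) Let $m\geqslant4$ in case S. Take $C$ and $p$ from Lemma 4.1 with $\omega=1$, and a smooth compactly supported function $\chi$ that equals $1$ on the unit ball of $R^3$. Put

$$F(x)=\chi(x)\lambda^3C(x/\lambda)+(1-\chi(x))\|x\|^2.$$

Since $C$ has no constant or linear terms, the coefficients of $\lambda^3C(x/\lambda)$ are bounded for $\lambda\leqslant1$. These functions therefore lie in one class $\mathcal F_m(M)$. For small $\lambda$, the steepest descent trajectory from $\lambda p$ is a scaled copy of the trajectory in Lemma 4.1. It stays in the unit ball and converges to $0$, so $\lambda p$ is not S-escaping. At this point $r$, $t$ and $\gamma$ are constant multiples of $\lambda$, $\lambda^3$ and $\lambda^2$. Hence $\eta'(t)=O(t^{\beta/3-1})$.

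In all cases we have obtained both $\eta'(t)=O(t^{-1/2})$ and $\eta'(t)=O(t^{\beta/\nu-1})$, which is (3.3). □

It follows that no function of the family $Q(x,A)$ has a uniform parameter of any order. Family (a) shows the reason: a local minimum slightly above $F(x_k^*)$ creates a stationary point, even though $x_k^*$ is the global minimizer.

Lemma 4.1 also gives the counterpart of Theorem 3.5 for steepest descent.

THEOREM 4.3. *Let $M>0$ and let $V$ be as in (2.1). All stationary points of $V$ are S-escaping, for every $F\in\mathcal G(M)$ and every local minimizer of $F$, if and only if $\Phi_t\equiv0$.*

*Proof.* If $\Phi_t\equiv0$, then $V$ has no stationary points.

Suppose that $\Phi_t(t,r)>0$ for some $t,r$. Put $\gamma=\Phi_r/\Phi_t$ and apply Lemma 4.1 with $\omega=r\gamma/t$. Let

$$F_0(x)=\frac{t}{C(p)}\,C\Big(\frac{\|p\|}{r}x\Big),\qquad \hat x=\frac{r}{\|p\|}\,p.$$

Then $\|\hat x\|=r$, $F_0(\hat x)=t$ and $\nabla F_0(\hat x)=-\gamma\hat x/r$, and the steepest descent trajectory from $\hat x$ converges to $0$.

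Let $\chi$ be smooth, compactly supported, and equal to $1$ on an open ball containing the closure of this trajectory. For small $\delta>0$, the function $F=F_0+\delta(1-\chi)\|x\|^4$ belongs to $\mathcal G(M)$. The point $\hat x$ is stationary for $V$ and is not S-escaping. □

Thus a bound on the fourth derivative alone admits the square root when the search is continued along the ray. When it is continued by steepest descent, the same bound admits only those functions (2.1) that ignore $F(x)$ above the current level.

## 5. Filled functions for non-smooth optimization

Xu et al. (2001) also treat composite functions $F(x)=F_0(x)+h(c(x))$, where $F_0$ and $c$ are smooth and $h$ is convex. For $\mu>0$, let $\mathcal C(\mu)$ be the class of coercive functions of this form for which $F(x)+\frac\mu2\|x\|^2$ is convex. A Lipschitz constant for $h$ and bounds for the second derivatives of $F_0$ and $c$ provide such a $\mu$. Stationary points are now understood in the sense of Clarke (1983).

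THEOREM 5.1. *Let $V$ be as in (2.1), and let $0<R\leqslant+\infty$. Suppose that, for every $F\in\mathcal C(\mu)$ and every local minimizer of $F$, all stationary points of $V$ with $r\leqslant R$ are D-escaping. Then $V$ has no stationary point with $r\leqslant R$ for any $F\in\mathcal C(\mu)$.*

*Proof.* Let $x$ be such a stationary point for some $F$. Choose $\delta>0$ with $\delta r^2<t$, and put

$$\tilde F(y)=\max\{F(y),\delta\|y\|^2\}.$$

This is a composite function, with inner map $(F_0(y),c(y),\delta\|y\|^2)$ and convex outer function $(u_1,u_2,u_3)\mapsto\max\{u_1+h(u_2),u_3\}$. It is coercive, and $\tilde F+\frac\mu2\|\cdot\|^2$ is a maximum of two convex functions. Hence $\tilde F\in\mathcal C(\mu)$.

We have $\tilde F(0)=0$, and $\tilde F=F$ near $x$. Therefore $x$ is also a stationary point of the function $V$ formed from $\tilde F$. But $\tilde F\geqslant0$ everywhere, so $x$ is not D-escaping. This contradicts the hypothesis. □

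In particular, let $\eta$ be as in Theorem 3.6. For any $R$, the class $\mathcal C(\mu)$ contains smooth functions of one variable that satisfy the assumptions of that theorem and have a lower point within distance $R$. For these, $U(x,A)$ has a stationary point with $r\leqslant R$ whatever $A$ is. By Theorem 5.1, no value of $A$ is then admissible for the whole class.

## 6. Concluding remarks

We have determined when the parameter of the filled function (1.1) can be chosen from bounds on derivatives, independently of the basins and of the dimension. The criterion is (3.3). Derivatives beyond the fourth do not enlarge the set of admissible $\eta$, and for steepest descent basins neither do those beyond the third. The results guarantee that a stopping point is useful. They do not assert that a particular descent method applied to the filled function will find one.

The criterion remains the same if the dimension is fixed at any $n\geqslant1$ in case D, or at any $n\geqslant3$ in case S, since squares of further variables can be added to the examples. For $n=1$, Lemma 3.3 shows that case S has the same answer as case D. Case S with $n=2$ fixed and $m\geqslant4$ is not settled here.
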